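\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\e{\epsilon}
\def\pr{\mathbf{P}}
\def\E{\mathbf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Exactly Optimal Threshold Policies for High-Reliability Media Streaming over Correlated Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver plays a media file while collecting packets from free and costly servers. It minimizes its expected bill subject to an interruption probability of at most $\e$. We determine the structure of the optimal policy for correlated channels, which may be hidden, non-stationary or non-Markov. We assume that packet rates are bounded and that the free servers outpace playback uniformly over channel states. We also assume that the total packet stream either contains an independent Poisson component, however slow, or is a finite-state Markov-modulated Poisson process.

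Suppose that $\e$ is strictly feasible and lies a sufficiently large constant factor below the interruption probability of the free servers alone. Then, for every file size, every optimal policy buys packets below a state-dependent buffer threshold and declines them above it, and randomization gives no gain. The constant factor cannot be removed.

For an infinite file and channels with exact interruption exponents, including finite-state Markov channels, we also find the least initial buffer for every reliability and budget up to an additive constant. One fixed threshold attains it without observing the channel. For an infinite file on an observed Gilbert--Elliott channel with positive free rates, we obtain the form of the optimal policy at all nontrivial reliability levels.
\end{abstract}

\section{Introduction}

A mobile device that streams video can often choose among several access networks. Some are free but erratic, and others charge for each packet. The user would like playback to start early, to run without a freeze, and to cost little. Hence the device must decide how much to buffer before starting, and when a packet is worth its price.

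ParandehGheibi, M\'edard, Ozdaglar and Shakkottai \cite{PMOS} posed this problem for one free and one costly Poisson server. They proposed using the costly server whenever the buffer is below a threshold, and showed that this rule approximately satisfies the optimality equation for an infinite file. They named channels with memory, such as the Gilbert--Elliott channel, and randomized policies as open directions. Memory matters because wireless outages come in bursts. It also changes the problem: in a long outage a nearly empty buffer may be beyond saving, so a packet can be worth \emph{less} when the buffer is lower.

The objective of this paper is to find out whether thresholds remain optimal on channels with memory, and what trade-off among delay, reliability and cost such channels allow. Throughout, rates are bounded and the free servers are uniformly faster than playback in the long run (Assumptions \ref{A1} and \ref{A2}).

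Our main result is Theorem \ref{main}. Suppose that the packet stream has an independent Poisson component, or is modulated by a finite Markov chain (Assumption \ref{A3}). In the first case the rest of the stream may have any dependence structure compatible with the other assumptions. Suppose also that the target is strictly feasible and requires the costly servers to reduce the interruption probability by at least a factor $K$. Then every optimal policy, among all randomized and history-dependent ones, has threshold form, and a deterministic one exists. The threshold depends on the channel state and on the number of missing packets. The constant $K$ does not depend on the file size, the initial buffer or $\e$. Two examples show that the threshold form can fail without the factor $K$, and, in the penalized form of the problem, without Assumption \ref{A3}.

Second, consider an infinite file. Let the interruption probability be of exact order $e^{-\alpha_0D}$ with the free servers alone and $e^{-\alpha_1D}$ with all servers, where $D$ is the initial buffer. We show that the least initial buffer compatible with reliability $\e$ and expected cost $J\in[\e,1]$ is
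\[
\frac1{\alpha_1}\log\frac1\e+\Big(\frac1{\alpha_0}-\frac1{\alpha_1}\Big)\log\frac1J+O(1).
\]
Budgets outside $[\e,1]$ behave like the nearer endpoint (Theorem \ref{law}). A fixed threshold attains this value, so observing the channel saves only a bounded number of buffered packets. Third, for an infinite file on an observed Gilbert--Elliott channel with positive free rates, we drop the factor $K$. The optimal policy then uses thresholds in one state and intervals of buffer levels in the other (Theorem \ref{GE}).

Threshold theorems are usually proved by showing that the dynamic programming operator preserves convexity \cite{Koole}; see \cite{KLT} for monotone control of a Markov-modulated queue. Our value function need not be convex near an empty buffer, so this induction has no starting point. We show that Poisson noise creates the required convexity at one fixed buffer level, uniformly over channel states and file sizes, and we run the induction upward from there. The smoothing estimate is related to the semi-log-convexity of the $M/M/\infty$ semigroup proved by Gozlan et al.\ \cite{Gozlan}. The constraint is handled by the Lagrangian method for constrained Markov decision processes \cite{BR}.

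The closest earlier work is \cite{POM}, which extends \cite{PMOS} and proves that a threshold policy is optimal for a Brownian approximation with an infinite file. Trade-offs between delay and interruption without prices are studied in \cite{JSAC} and, for several links with independent or Markovian delays, in \cite{Combes}. Threshold structure for slotted streaming models in which stalls carry a running cost is proved in \cite{SK,Bura}. Experiments in \cite{Huang} support rate adaptation driven mainly by the buffer level. In contrast to these works, we obtain exact optimality under a constraint on the whole playback, for channels with general memory.

\section{System Model and QoE Metrics}

As in \cite{PMOS}, packets are coded so that each one is useful, and playback consumes one packet per unit time. The servers \emph{offer} packets at the jumps of a simple counting process $B_t$ with $B_0=0$. What the receiver knows about the channel at time $t$ is a state $S_t$ in a standard Borel space. Given the past at a finite stopping time $\sigma$, the process $(S_{\sigma+t},B_{\sigma+t}-B_\sigma)_{t\ge0}$ has law $\pr_{S_\sigma}$, where $(\pr_s)$ is a Borel family of laws. The state may be an observed fading level, a belief about a hidden one, or the whole observed history. The receiver's decisions do not affect $(S,B)$.

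An offer at time $t$ has price $c(S_t)\in\{0\}\cup[c_-,c_+]$, where $0<c_-\le c_+<\infty$. The state can record which server made the offer, so any number of servers is allowed. Free offers are always taken, and $A_t$ counts them. The receiver may buy or decline every other offer. Its buffer is
\[
x_t=D+\#\{\text{packets taken in }(0,t]\}-t .
\]
Initially $n\in\{1,2,\dots,\infty\}$ packets are missing; for a file of size $F$ we have $n=\lceil F-D\rceil$. The session ends when $n$ packets have been taken or when the buffer reaches zero. The second case is an \emph{interruption}. The buffer level at an offer always means the level just before it.

\begin{definition}
A \emph{policy} $\pi$ decides on each costly offer using the past, the present state and independent randomness. Let $p^\pi$ be its interruption probability and $J^\pi$ its expected payment. It is \emph{$(D,\e)$-optimal} if it minimizes $J^\pi$ subject to $p^\pi\le\e$.
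\end{definition}

In \cite{PMOS} the user connects to a costly Poisson server and pays for connection time. This is a special case, with price equal to the cost per unit time divided by the rate. Indeed, any connection rule defines a buying rule. Conversely, one can stay connected exactly when an offer would be bought. The buffer law and expected cost are the same. This remains true if the free stream is general and independent of the costly one, or if all rates are set by an observed Markov chain.

Let $\phi_n(s,x)$ be the interruption probability from state $s$ and buffer $x$ when nothing is bought. Let $\psi_n(s,x)$ be the same probability when everything is bought. Every policy has $\psi_n\le p^\pi\le\phi_n$. For $n\ge1$ both functions equal one at $x=0$. Every function indexed by $n$ is taken to be zero for $n\le0$, and $\infty-1=\infty$. We write $\theta$ for the time of the first offer.

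\begin{assumption}\label{A1}
Given the receiver's information, $B$ has intensity at most $R<\infty$.
\end{assumption}

Thus $\pr_s(\theta>t)\ge e^{-Rt}\ge1-Rt$, and an offer at any fixed time has probability zero.

\begin{assumption}\label{A2}
For every $s$, $A_t-t\to\infty$ almost surely under $\pr_s$. There is an integer $h\geq1$ with $\phi_\infty(s,h)\le\frac12$ for all $s$.
\end{assumption}

This replaces the condition in \cite{PMOS} that the free rate exceeds one. Assumptions \ref{A1} and \ref{A2} hold throughout. The next one is invoked where needed.

\begin{assumption}\label{A3}
One of the following holds.

(a) For some $\mu>0$ and every $s$, the law of $B$ under $\pr_s$ is that of a Poisson process of rate $\mu$ plus an independent counting process.

(b) There are an irreducible generator $Q$ on a finite set and rates $r_i\ge0$ with the following property. Under every $\pr_s$, $B$ has the law of a Poisson process with rate $r_{I_t}$, where $I$ is a chain with generator $Q$ and some initial distribution.
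\end{assumption}

Case (a) holds whenever one server is Poisson and independent of the rest of the channel. Case (b) allows total outages. In neither case does the receiver need to see the Poisson component or the chain.

\section{QoE Trade-offs for the Uncontrolled System}

The buffer has no downward jumps. The strong Markov property at its passage times therefore gives, for $n\ge1$ and integers $j\ge0$,
\begin{equation}\label{basic}
e^{-Rx}\le\psi_n(s,x)\le\phi_n(s,x)\le2^{-\lfloor x/h\rfloor},\qquad
\psi_{n-j}(s,x+j)\le\psi_n(s,x+j)\le2^{-\lfloor j/h\rfloor}\psi_n(s,x).
\end{equation}
For $\delta\in(0,\frac14]$ define
\[
\gamma_n(s,x)=\psi_n(s,x)-\psi_n(s,x+\delta).
\]
This is the probability that postponing playback by $\delta$ saves a receiver who buys everything. We first estimate it up to constant factors.

\begin{lemma}\label{coarse}
Under Assumption \ref{A3} there is $b>0$ such that, for all $s$, $n\ge1$ and $\delta\in(0,\frac14]$,
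\begin{align}
\psi_n(s,x)-\psi_{n-1}(s,x+1)&\ge\tfrac b4\,\psi_n(s,x), && x\ge0,\label{gap}\\
0\le\gamma_n(s,x)&\le R\delta\,\psi_n(s,x), && x\ge0,\label{gup}\\
\gamma_n(s,x)&\ge b\delta\,\psi_n(s,x), && x\ge\tfrac12.\label{glow}
\end{align}
\end{lemma}

\begin{proof}
Let $E_\delta=\{\frac12<\theta<\frac12+\delta,\ B_1\ge h+1\}$. We claim that $\pr_s(E_\delta)\ge2b\delta$ for some $b>0$. In case (a), there is no offer before time $\frac12$ with probability at least $e^{-R/2}$. Restart at that time, and require the Poisson component to have a point in $(0,\delta)$ and at least $h$ points in $(\frac14,\frac12)$. In case (b), fix $i$ with $r_i>0$. From any initial state, with positive probability there is no offer before time $\frac12$ and the chain is at $i$ throughout $[\frac12,1]$. The same requirement on the offers proves the claim.

On $E_\delta$, a receiver starting from $\frac12$ is interrupted. One starting from at least $\frac12+\delta$ has, by time $1$, either finished or kept playing and reached a buffer above $h$. It then survives with probability at least $\frac12$. Hence $\gamma_m(s,\frac12)\ge b\delta$ and $1-\psi_{m-1}(s,1)\ge b/4$ for all $s$ and $m\ge1$.

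Now start a receiver from $(x,n)$. The strong Markov property at its passage to $\frac12$ gives (\ref{glow}), and at its passage to $0$ gives (\ref{gap}). After that passage to $0$, an extra $\delta$ of buffer helps only if an offer arrives within time $\delta$. This gives (\ref{gup}).
\end{proof}

These bounds show that a large enough number of extra packets decreases $\gamma$. The next lemma shows that, at a suitable buffer level, a single extra packet does.

\begin{lemma}\label{smooth}
Under Assumption \ref{A3} there are $x_0\ge1$ and $\kappa>0$ such that, for all $s$, $n\ge1$ and $\delta\in(0,\frac14]$,
\begin{equation}\label{onelevel}
\gamma_n(s,x_0)-\gamma_{n-1}(s,x_0+1)\ge\kappa\delta .
\end{equation}
\end{lemma}

\begin{proof}
For $a\ge1$ and integers $l\ge0$, let $\rho_l=\gamma_{n-l}(s,a+l)/\gamma_n(s,a)$. Fix $j\geq1$ with $(R/b)2^{-\lfloor j/h\rfloor}\le\frac12$. By (\ref{basic}) and Lemma \ref{coarse}, $\rho_j\le\frac12$ for all $a,s,n,\delta$. We will deduce a bound on $\rho_1$.

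Realize $B$ as in Assumption \ref{A3}. In case (a), let $N$ be the number of Poisson points in $[0,a]$, and let $\mathcal H$ be generated by the other component and the Poisson increments after $a$. In case (b), let $N=B_a$, and let $\mathcal H$ be generated by $I_0$, $I_a$ and the increments of $B$ after $a$. In both cases $(B_t-N)_{t\ge a}$ is $\mathcal H$-measurable. Put $q_k=\pr(N=k\mid\mathcal H)$. This is positive for $k\ge0$ and zero for $k<0$.

For $y\ge0$, a receiver starting from $(a+l+y,\,n-l)$ is interrupted exactly when some $t\ge a$ satisfies
\[
B_t+l\le t-a-y\quad\text{and}\quad B_t+l<n .
\]
This event depends only on $(B_t+l)_{t\ge a}$. Taking $y=0$ and $y=\delta$, we find $\mathcal H$-measurable indicators $f(k)$ such that, for every $l$,
\[
\gamma_{n-l}(s,a+l)=\E f(N+l)=\E\big[f(N)\,q_{N-l}/q_N\big].
\]
Let $\hat\E$ denote expectation under the probability measure with density $f(N)/\E f(N)$, and put $X_k=q_{k-1}/q_k$. Then
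\begin{equation}\label{tilt}
\rho_1=\hat\E X_N,\qquad \rho_j=\hat\E[q_{N-j}/q_N].
\end{equation}

We need two properties of $q$. First, $q$ is a mixture of Poisson laws, so $m_k=k!\,q_k$ is the moment sequence of a positive measure on $[0,\infty)$. By the Cauchy--Schwarz inequality, $m_{k-1}/m_k$ is nonincreasing in $k$. Therefore, for $k>j$,
\begin{equation}\label{moment}
\frac{q_{k-j}}{q_k}=\frac{k!}{(k-j)!}\,\frac{m_{k-j}}{m_k}
\ge(k-j)^j\Big(\frac{m_{k-1}}{m_k}\Big)^j=\Big[\Big(1-\frac jk\Big)X_k\Big]^j .
\end{equation}

Second, for each fixed $k$, $X_k\to0$ as $a\to\infty$, uniformly in $s$ and in the conditioning. In case (a), $X_k=k/(\mu a)$. In case (b), put $\Lambda=\operatorname{diag}(r_i)$ and $G=Q-\Lambda$. Then
\[
\pr(B_a=k,\,I_a=i'\mid I_0=i)=\int_{0<t_1<\dots<t_k<a}\big[e^{Gt_1}\Lambda e^{G(t_2-t_1)}\cdots\Lambda e^{G(a-t_k)}\big]_{ii'}\,dt .
\]
By the Perron--Frobenius theorem, $e^{\omega t}e^{Gt}\to vu^\top$ for some real $\omega$ and positive vectors $u,v$. Assumption \ref{A2} gives $\Lambda\ne0$, so $\beta=u^\top\Lambda v>0$. Rescale the simplex by $a$ and use dominated convergence. The probability is asymptotic to $v_iu_{i'}e^{-\omega a}(\beta a)^k/k!$. Hence $aX_k\to k/\beta$ for each of the finitely many pairs $(i,i')$.

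Choose an integer $k_0>j$ and $\zeta>0$ so that
\[
\bar\rho=\zeta+\frac{2^{-1/j}}{1-j/k_0}<1 .
\]
Then choose $a=x_0$ so large that $X_k\le\zeta$ for all $k\le k_0$. By (\ref{moment}), for every $k\ge0$,
\[
q_{k-j}/q_k\ge\big[(1-j/k_0)(X_k-\zeta)^+\big]^j .
\]
Jensen's inequality and (\ref{tilt}) give $\frac12\ge[(1-j/k_0)(\rho_1-\zeta)^+]^j$, so $\rho_1\le\bar\rho$. By (\ref{basic}) and (\ref{glow}), inequality (\ref{onelevel}) holds with $\kappa=(1-\bar\rho)be^{-Rx_0}$.
\end{proof}

\section{Design and Analysis of Fixed-Threshold Policies}

\subsection{Cost and Interruption Probability}

The following is the ``risky'' policy of \cite{PMOS}. It ignores the channel state and the prices.

\begin{definition}
For $T\ge0$, the policy $\pi^T$ buys an offer if and only if the buffer is below $T$.
\end{definition}

\begin{lemma}\label{fixed}
Let $N_0=2e^{Rh}$ and $\bar\psi(T)=\sup_s\psi_\infty(s,T)$. Starting from $(s,x,n)$,
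\begin{align}
J^{\pi^T}&\le c_+\big((T-x)^++1+2h\big)\,\phi_n\big(s,(x-T)^+\big),\label{fixedJ}\\
p^{\pi^T}&\le\psi_n(s,x)\mathbf 1_{\{x<T\}}+N_0\,\bar\psi(T)\,\phi_n\big(s,(x-T)^+\big).\label{fixedp}
\end{align}
\end{lemma}

\begin{proof}
If $x>T$, nothing is bought until the buffer reaches $T$. This happens during the session with probability $\phi_n(s,x-T)$. So it suffices to treat $x\le T$.

Let $Y=\sup_t(t-A_t)$. By (\ref{basic}), $\E_sY\le2h$. If a purchase is preceded by $M$ others, then $x+M-Y<T$. Hence at most $T-x+Y+1$ packets are bought, which proves (\ref{fixedJ}).

Call a time in the session with $x_t=T$ a visit. Visits lie in the set $x-T+\mathbb Z$, so almost surely no offer coincides with one. After each visit, with conditional probability at least $e^{-Rh}$, no offer arrives for time $h$. Then the buffer reaches $T-h$, or the session ends, before another visit. So, counted from a visit, the expected number of visits before reaching $T-h$ is at most $e^{Rh}$. From a visit, level $T-h$ is reached with probability at most $\frac12$. The expected total number of visits is therefore at most $e^{Rh}\sum_{k\ge0}2^{-k}=N_0$.

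An interruption can occur in two ways. If the buffer has always been below $T$, everything has been bought, which gives the first term of (\ref{fixedp}). Otherwise there is a last visit, after which everything is bought. A union bound over the visits gives the second term.
\end{proof}

\subsection{The Delay--Reliability--Cost Trade-off}

In this subsection $n=\infty$, and we drop the index.

\begin{assumption}\label{A4}
There are $0<\alpha_0<\alpha_1$ and $C\ge1$ such that $e^{\alpha_0x}\phi(s,x)$ and $e^{\alpha_1x}\psi(s,x)$ lie in $[1/C,C]$ for all $s$ and $x\geq0$.
\end{assumption}

All four assumptions hold if the server rates are set by an irreducible finite Markov chain, observed or hidden, with mean free rate above one and positive mean costly rate. This follows from the classical Lundberg argument \cite{Asm}, which we recall. For a rate vector $r$, the Perron eigenvalue of $Q+\alpha\,\mathrm{Id}+(e^{-\alpha}-1)\operatorname{diag}(r)$ is convex in $\alpha$. It vanishes with negative slope at zero and tends to infinity. At its positive root, with positive eigenvector $v$, the process $e^{-\alpha x_t}v_{I_t}$ is a martingale, and optional stopping gives the two-sided bound. The free rates give $\alpha_0$, and the total rates give $\alpha_1>\alpha_0$.

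For $\e\in(0,1)$ and $J\ge0$, let $D^*(s,\e,J)$ be the infimum of the initial buffers from which some policy has $p^\pi\le\e$ and $J^\pi\le J$.

\begin{theorem}\label{law}
Let $n=\infty$ and let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold. Put
\[
\tilde J=\min\{1,\max\{J,\e\}\},\qquad T=\frac1{\alpha_1}\log\frac{\tilde J}\e,\qquad D_0=T+\frac1{\alpha_0}\log\frac1{\tilde J}.
\]
There is a constant $C'$, independent of $s$, $\e$ and $J$, such that $|D^*(s,\e,J)-D_0|\le C'$. The policy $\pi^T$ meets both requirements from the initial buffer $D_0+C'$.
\end{theorem}

\begin{proof}
Start $\pi^T$ from $D=D_0+C'$. Then $\phi(s,D-T)\le Ce^{-\alpha_0C'}\tilde J$ and $\bar\psi(T)\le C\e/\tilde J$. By Lemma \ref{fixed}, $p^{\pi^T}\le\e$ and $J^{\pi^T}\le\tilde J$ once $C'$ is large enough. If $J>\e$, then $\tilde J\le J$. If $J\le\e$, then $T=0$ and nothing is bought. This proves achievability.

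For the converse, suppose that a policy meets both requirements from $D$. Put $q=(1+1/c_-)\tilde J$. Since $\e\ge\psi(s,D)$, we have $D\ge\alpha_1^{-1}\log(1/(C\e))$. This suffices when $2Cq\ge1$, because $\tilde J$ is then bounded below by a constant.

Otherwise $\tilde J=\max\{J,\e\}$, and the probability of a purchase or an interruption is at most $J/c_-+\e\le q$. Let $d=\alpha_0^{-1}\log(1/(2Cq))>0$. The process $A_t-t$ reaches $-d$ with probability $\phi(s,d)\ge2q$. So with probability at least $q$ it does so with no purchase or interruption up to that time. In particular $d<D$, and the buffer at that time is $D-d$. From there every policy is interrupted with probability at least $C^{-1}e^{-\alpha_1(D-d)}$. Therefore $\e\ge qC^{-1}e^{-\alpha_1(D-d)}$, that is,
\[
D\ge\frac1{\alpha_0}\log\frac1{2Cq}+\frac1{\alpha_1}\log\frac q{C\e}.
\]
The right-hand side differs from $D_0$ by a constant.
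\end{proof}

\section{Dynamic Programming Approach}

\subsection{The Penalized Problem}

We return to general $n$. For $\lambda>0$, let $V_n(s,x)=\inf_\pi(J^\pi+\lambda p^\pi)$, with $V_n(s,0)=\lambda$ for $n\ge1$. Then $\lambda\psi_n\le V_n\le\lambda\phi_n$, and $V_n$ is $1$-Lipschitz in $\lambda$. The value of a packet is
\[
\Delta_n(s,x)=V_n(s,x)-V_{n-1}(s,x+1).
\]
It is nonnegative, because a receiver holding one more packet can copy the decisions of the other. A policy is \emph{greedy} if, almost surely, it buys when $\Delta_n(s,x)>c(s)$ and declines when $\Delta_n(s,x)<c(s)$, where $(s,x,n)$ are the current values.

Observed at the offers, this is a Markov decision process with a Borel state space, two actions and nonnegative costs. For such processes the value function is Borel and is the least nonnegative solution of the Bellman equation. When the value is finite, a policy is optimal if and only if it almost surely chooses minimizing actions \cite[Ch.~9]{BS}. Thus the optimal policies are the greedy ones. Applying the Markov property at a time $a\in[0,x]$, we can write the Bellman equation as
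\begin{equation}\label{bellman}
V_n(s,x)=\E_s\big[U_n(S_\theta,x-\theta);\,\theta<a\big]+\E_s\big[V_n(S_a,x-a);\,\theta>a\big],
\end{equation}
where
\[
U_n(s,y)=\min\{V_n(s,y),\,c(s)+V_{n-1}(s,y+1)\}=V_n(s,y)-\big(\Delta_n(s,y)-c(s)\big)^+ .
\]
The function $\psi_n$ satisfies (\ref{bellman}) with $\psi_{n-1}(s,y+1)$ in place of $U_n(s,y)$. The sequence $V_n$ is nondecreasing and bounded by $V_\infty$. Its limit solves the equation for $n=\infty$, so $V_n\uparrow V_\infty$.

\begin{lemma}\label{close}
There is a function $\eta(\lambda)$, tending to zero as $\lambda\to\infty$, such that for all $s,x,n$ and $\delta>0$,
\begin{align}
0&\le V_n(s,x)/\lambda-\psi_n(s,x)\le\eta(\lambda),\label{eta}\\
0&\le V_n(s,x)-V_n(s,x+\delta)\le\lambda R\delta\,\phi_n(s,x).\label{lip}
\end{align}
\end{lemma}

\begin{proof}
For (\ref{eta}), apply Lemma \ref{fixed} with $T=\sqrt\lambda$ and use (\ref{basic}). For (\ref{lip}), run receivers from $x$ and $x+\delta$ on the same channel. The upper one can copy the lower one, and stop buying if the lower one is interrupted. This gives the first inequality. If instead the lower one copies the upper one, it pays no more. It is interrupted with probability at most $\phi_n(s,x)$, and the upper one then survives only if an offer arrives within time $\delta$. This gives the second.
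\end{proof}

The next lemma shows that there is no duality gap and that randomization is unnecessary.

\begin{lemma}\label{dual}
If $\psi_n(s,D)<\e<\phi_n(s,D)$, there are $\lambda>0$ and a deterministic greedy policy with interruption probability exactly $\e$. For this $\lambda$, the $(D,\e)$-optimal policies are the greedy policies with $p^\pi=\e$.
\end{lemma}

\begin{proof}
For $t\in[0,\infty]$, let $\pi^{\lambda,t}$ be the greedy rule that buys at a tie if and only if the tie occurs before time $t$. Let $p(\lambda,t)$ be its interruption probability.

Fix a channel path. By Assumption \ref{A2}, there is a finite time after which no policy can be interrupted. Before that time there are finitely many offers, each with finitely many possible pairs $(x,n)$. Suppose that one rule buys in each of these situations in which a second rule does. Then the first never falls behind the second, since packet counts move by unit steps and equal counts mean equal situations. So the first is interrupted only if the second is.

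Let $\lambda_k\to\lambda$. Since $\Delta$ is continuous in $\lambda$, for large $k$ the rule $\pi^{\lambda_k,\infty}$ lies between $\pi^{\lambda,0}$ and $\pi^{\lambda,\infty}$ in all these situations. Fatou's lemma gives
\begin{equation}\label{fatou}
p(\lambda,\infty)\le\liminf_k p(\lambda_k,\infty)\le\limsup_k p(\lambda_k,\infty)\le p(\lambda,0).
\end{equation}
The same finiteness, and the absence of offers at fixed times, show that $p(\lambda,\cdot)$ is continuous on $[0,\infty]$.

If $\lambda<c_-$, greedy policies never buy, so $p(\lambda,\infty)>\e$. For large $\lambda$, (\ref{eta}) gives $p(\lambda,\infty)\le V_n(s,D)/\lambda<\e$. Take $\lambda=\inf\{\lambda':p(\lambda',\infty)\le\e\}$. By (\ref{fatou}), $p(\lambda,\infty)\le\e\le p(\lambda,0)$. Hence some $\pi^*=\pi^{\lambda,t}$ has interruption probability $\e$.

Every feasible $\pi$ now satisfies $J^\pi\ge J^{\pi^*}+\lambda(\e-p^\pi)\ge J^{\pi^*}$. Equality holds throughout exactly when $\pi$ is greedy and $p^\pi=\e$.
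\end{proof}

\subsection{Exact Optimality of Threshold Policies}

\begin{theorem}\label{pen}
Under Assumptions \ref{A1}--\ref{A3} there is $\lambda_0\ge1$ with the following property. For all $\lambda\ge\lambda_0$, all $s$ and all $1\le n\le\infty$, the function $\Delta_n(s,\cdot)$ exceeds $c_+$ on $[0,x_0]$ and decreases strictly to zero on $[x_0,\infty)$. Hence, if $c(s)>0$, the equation $\Delta_n(s,x)=c(s)$ has a unique solution $T^\lambda_n(s)$. A policy is optimal for the penalty $\lambda$ if and only if it almost surely buys below this level and declines above it.
\end{theorem}

\begin{proof}
Take $x_0$ and $\kappa$ from Lemma \ref{smooth}. Choose $L\ge x_0$ with $R2^{-\lfloor L/h\rfloor}\le\kappa/4$. Choose $\lambda_0$ so that every $\lambda\ge\lambda_0$ satisfies
\begin{equation}\label{choice}
\lambda\Big(\frac b4e^{-R(L+1)}-\eta(\lambda)\Big)>c_+,\qquad
R\Big(\frac{c_+}\lambda+\eta(\lambda)\Big)\le\frac\kappa4 .
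\end{equation}
By (\ref{basic}), (\ref{gap}) and (\ref{eta}), $\Delta_n(s,x)>c_+$ for $x\le L+1$ and all $n\geq1$. So every offer is bought in this range. Fix $\delta\in(0,\frac14]$, and let $n$ be finite for now.

\emph{Step 1: the inequality at level $x_0$.} Define
\[
w_n(s,x)=\frac{V_n(s,x)-V_n(s,x+\delta)}\lambda-\gamma_n(s,x).
\]
We claim that $|w_n|\le\kappa\delta/4$ everywhere. For $x>L$, both terms lie in $[0,R\delta2^{-\lfloor L/h\rfloor}]$ by (\ref{gup}) and (\ref{lip}), so the claim holds. At $x=0$, equation (\ref{bellman}) at the point $\delta$ with $a=\delta$ gives
\[
-w_n(s,0)=\frac{V_n(s,\delta)}\lambda-\psi_n(s,\delta)
=\E_s\Big[\frac{c(S_\theta)}\lambda+\Big(\frac{V_{n-1}}\lambda-\psi_{n-1}\Big)(S_\theta,\delta-\theta+1);\ \theta<\delta\Big].
\]
This lies in $[0,\kappa\delta/4]$ by (\ref{eta}) and (\ref{choice}). For $0<x\le L$, apply (\ref{bellman}) at both $x$ and $x+\delta$ with $a=x$. Both receivers take the offer, so the price cancels:
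\[
w_n(s,x)=\E_s\big[w_{n-1}(S_\theta,x-\theta+1);\,\theta<x\big]+\E_s\big[w_n(S_x,0);\,\theta>x\big].
\]
Since $w_0=0$, the claim follows by induction on $n$.

Put $d_n(s,x)=\Delta_n(s,x)-\Delta_n(s,x+\delta)$. By Lemma \ref{smooth}, for $n\ge1$,
\begin{equation}\label{start}
d_n(s,x_0)=\lambda\big[(\gamma_n+w_n)(s,x_0)-(\gamma_{n-1}+w_{n-1})(s,x_0+1)\big]\ge\lambda\kappa\delta/2 .
\end{equation}

\emph{Step 2: propagation to higher levels.} Subtract (\ref{bellman}) at $(x+1,n-1)$ from (\ref{bellman}) at $(x,n)$. With $c=c(S_\theta)$, this gives
\begin{align}
\Delta_n(s,x)={}&\E_s\Big[\min\{\Delta_n(S_\theta,x-\theta),c\}+\big(\Delta_{n-1}(S_\theta,x-\theta+1)-c\big)^+;\ \theta<a\Big]\nonumber\\
&+\E_s\big[\Delta_n(S_a,x-a);\ \theta>a\big].\label{drec}
\end{align}
We show by induction on $n$ that $d_n\ge0$ on $[x_0,\infty)$. This is trivial for $n=0$. For $x\ge x_0$, apply (\ref{drec}) at both $x$ and $x+\delta$ with $a=x-x_0$, and subtract. The terms containing $\Delta_{n-1}$ contribute a nonnegative amount by the induction hypothesis. The map $y\mapsto\min\{y,c\}$ is nondecreasing and $1$-Lipschitz. Writing $y^-=\max\{-y,0\}$ and using (\ref{start}), we obtain
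\begin{equation}\label{prop}
d_n(s,x)\ge-\E_s\big[d_n^-(S_\theta,x-\theta);\ \theta<x-x_0\big]+e^{-R(x-x_0)}\lambda\kappa\delta/2 .
\end{equation}
Let $M$ be the supremum of $d_n^-$ over all $s$ and $x\in[x_0,\bar x]$, for a finite $\bar x$. It is finite, and (\ref{prop}) gives $M\le(1-e^{-R\bar x})M$. So $M=0$, which completes the induction.

Now (\ref{prop}) gives $d_n(s,x)\ge e^{-R(x-x_0)}\lambda\kappa\delta/2$ for $x\ge x_0$ and finite $n\ge1$. The bound extends to $n=\infty$ because $V_n\uparrow V_\infty$. Since $\delta\in(0,\frac14]$ was arbitrary, $\Delta_n(s,\cdot)$ is strictly decreasing on $[x_0,\infty)$. It is continuous by (\ref{lip}), and tends to zero because $0\le\Delta_n\le\lambda\phi_n$.
\end{proof}

We can now solve the constrained problem.

\begin{theorem}\label{main}
Under Assumptions \ref{A1}--\ref{A3} there is a constant $K>1$ with the following property. Let the initial state $s$, the initial buffer $D$ and the number $1\le n\le\infty$ of missing packets be arbitrary, and suppose that
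\begin{equation}\label{range}
\psi_n(s,D)<\e\le\phi_n(s,D)/K .
\end{equation}
Then a deterministic $(D,\e)$-optimal policy exists. Moreover, there is $\lambda\ge\lambda_0$ such that every $(D,\e)$-optimal policy, almost surely at each costly offer,
\[
\text{buys if }x_{t-}<T^\lambda_{m}(S_t),\qquad\text{and declines if }x_{t-}>T^\lambda_{m}(S_t),
\]
where $m$ is the number of packets then missing. The constant $K$ depends only on $R$, $h$, $c_-$, $c_+$, and on $\mu$ or $(Q,r)$.
\end{theorem}

\begin{proof}
Choose $x_1$ with $\lambda_02^{-\lfloor x_1/h\rfloor}<c_-$, and put $K=2e^{Rx_1}$. Take $\lambda$ from Lemma \ref{dual}. By that lemma and Theorem \ref{pen}, it suffices to show that $\lambda\ge\lambda_0$.

Suppose not. Then $\Delta_m\le\lambda_0\phi_m<c_-$ at all buffer levels $x\ge x_1$, so greedy policies do not buy there. With probability at least $\phi_n(s,D)$, the buffer is at most $x_1$ at some time in the session. From the first such time, an interruption follows with probability at least $e^{-Rx_1}$. So every greedy policy has $p^\pi\ge2\phi_n(s,D)/K>\e$. This contradicts Lemma \ref{dual}.
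\end{proof}

To see what (\ref{range}) covers, let $n=\infty$ and let Assumption \ref{A4} hold. Then it includes every strictly feasible $D\le\alpha_0^{-1}\log(1/(CK\e))$. For $D\ge\alpha_0^{-1}\log(C/\e)$, no purchase is needed. The buffers between these two values form an interval whose length is independent of $\e$, whereas the whole nontrivial range has length of order $\log(1/\e)$. In this setting the thresholds for all states and prices lie close together.

\begin{corollary}
Under Assumptions \ref{A1}--\ref{A4}, $|T^\lambda_\infty(s)-\alpha_1^{-1}\log\lambda|$ is bounded uniformly over $\lambda\ge\lambda_0$ and all $s$ with $c(s)>0$.
\end{corollary}

\begin{proof}
Let $\ell=\alpha_1^{-1}\log\lambda$, so that $\lambda\bar\psi(\ell)\le C$. We bound $V_\infty$ from above by Lemma \ref{fixed} with $T=\ell$. For $x\ge\ell$,
\[
\Delta_\infty(s,x)\le V_\infty(s,x)\le\big(c_+(1+2h)+N_0C\big)Ce^{-\alpha_0(x-\ell)} .
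\]
This is below $c_-$ once $x-\ell$ exceeds a constant. For $x\le\ell-1$, using also $V_\infty\ge\lambda\psi_\infty$ and (\ref{gap}),
\[
\Delta_\infty(s,x)\ge\frac b{4C}e^{\alpha_1(\ell-x)}-N_0C-c_+(\ell-x+2h).
\]
This exceeds $c_+$ once $\ell-x$ exceeds a constant.
\end{proof}

\subsection{The Gilbert--Elliott Channel}

Let the receiver observe an irreducible two-state chain with generator $Q$ and stationary law $\nu$. In state $i$, free packets arrive at rate $r_{i0}>0$, where $\sum_i\nu_ir_{i0}>1$. Each of finitely many costly servers $k\geq1$ offers packets at rate $r_{ik}$ and price $c_{ik}>0$.

\begin{theorem}\label{GE}
For this channel, let $n=\infty$ and $\psi_\infty(s,D)<\e<\phi_\infty(s,D)$. The $(D,\e)$-optimal policy is almost surely unique, deterministic and stationary. In one of the two states, it uses each costly server exactly when the buffer is below a threshold. In the other, it uses each costly server exactly when the buffer lies in an interval. A threshold may be zero and an interval may be empty.
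\end{theorem}

\begin{proof}
Take $\lambda$ from Lemma \ref{dual}. In this proof, subscripts denote the state of the chain. Put $H_i(y)=r_{i0}y+\sum_{k\geq1}r_{ik}(y-c_{ik})^+$. The function $V$ is Lipschitz by (\ref{lip}). Conditioning on the first offer or change of state shows that it is continuously differentiable, with
\[
V_i'(x)=(QV(x))_i-H_i(\Delta_i(x)).
\]
Hence $Z=-\Delta'$ is Lipschitz and tends to zero at infinity. Let $\xi_i(x)\in[r_{i0},R]$ be the right derivative of $H_i$ at $\Delta_i(x)$. For almost every $x$,
\begin{equation}\label{Zeq}
Z_i'(x)=(QZ(x))_i-\xi_i(x)Z_i(x)+\xi_i(x+1)Z_i(x+1).
\end{equation}
The corners of $H_i$ cause no difficulty, because $Z_i=0$ almost everywhere on each level set of $\Delta_i$.

We claim that if both components of $Z$ are nonnegative at some $x$, they remain so on $[x,\infty)$. The off-diagonal entries of $Q$ are nonnegative, so the negative parts $Z_i^-$ satisfy (\ref{Zeq}) with ``$\le$'' almost everywhere. Put $f=\sum_i\nu_iZ_i^-$ and $g=\sum_i\nu_i\xi_iZ_i^-$. Since $\nu Q=0$, we get $f'(x)\le g(x+1)-g(x)$. Thus $f(x)-\int_x^{x+1}g$ is nonincreasing and tends to zero, so it is nonnegative. If $f(x)=0$, it follows that $Z\ge0$ on $[x,x+1]$. Repeating this proves the claim. By linearity the claim also holds for $-Z$.

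There is no $x$ with $Z(x)\le0$. Otherwise $\Delta$ would be nonnegative and nondecreasing on $[x,\infty)$ with limit zero. It would vanish there, giving $V(x)=\lim_kV(x+k)=0$, which contradicts (\ref{basic}).

Let $x^*=\inf\{x\geq0:Z(x)\ge0\}$. At each point of $[0,x^*)$, one component of $Z$ is strictly positive and the other strictly negative. By continuity, which one is positive does not change. Also $x^*<\infty$, since a nonnegative strictly increasing function cannot tend to zero. On $[x^*,\infty)$ we have $Z\ge0$, so (\ref{Zeq}) gives $Z'\ge(Q-R\,\mathrm{Id})Z$. Since $Z(x^*)\ne0$ and $Q$ is irreducible, both components are strictly positive on $(x^*,\infty)$.

Therefore one $\Delta_i$ is strictly decreasing on $[0,\infty)$. The other is strictly increasing on $[0,x^*]$ and strictly decreasing afterwards. The sets $\{\Delta_i>c_{ik}\}$ have the stated form. Ties occur at finitely many buffer levels, hence only at countably many fixed times, and so have probability zero. Lemma \ref{dual} completes the proof.
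\end{proof}

\subsection{The Role of the Hypotheses}

The first example shows that the factor $K$ cannot be removed from Theorem \ref{main}, and that intervals are needed in Theorem \ref{GE}.

\begin{example}
Take a Gilbert--Elliott channel with a small parameter $z>0$. The good state has free rate $r=\frac12/(1-e^{-1/2})$ and is left at rate $z$. The bad state has free rate $z$ and is left at rate $\frac12$. An independent Poisson server has rate $z$ and price $1$. Let $n=\infty$ and $\lambda=8$.

For $z=0$, the interruption probability is $e^{-x/2}$ from the good state and $(1+x/2)e^{-x/2}$ from the bad state. Both $\phi$ and $\psi$ converge to these values as $z\to0$. Indeed, up to any fixed time $t$ the paths can be coupled to agree except with probability $O(zt)$. To control later times, put $v=1$ in the good state and $v=4$ in the bad state. Without purchases, the relative drift of $e^{-x_t/4}v_{I_t}$ is $\frac14+r(e^{-1/4}-1)+3z<-0.03+3z$ in the good state, and at most $-\frac18$ in the bad state. So for small $z$, an interruption after time $t$ has probability at most $4e^{-0.02t}$ under any policy.

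Since $\lambda\psi\le V\le\lambda\phi$, in the bad state we get
\[
\Delta(0)\to8\big(1-\tfrac32e^{-1/2}\big)<0.73,\qquad
\Delta(1)\to8\big(\tfrac32e^{-1/2}-2e^{-1}\big)>1.39 .
\]
For small $z$, the greedy policy therefore buys near buffer level $1$ in the bad state and declines near level $0$. Both situations occur with positive probability. Given any $D>0$, let $\e$ be the interruption probability of this policy. By the last paragraph of the proof of Lemma \ref{dual}, every $(D,\e)$-optimal policy is greedy, so none has threshold form.
\end{example}

The second example shows that Assumption \ref{A3} cannot be dropped from Theorem \ref{pen}.

\begin{example}
The first offer arrives after an exponential time of mean one and has price $1$. It is followed by a silence of length $3Y$, where $\pr(Y=k)=2^{-k}$ for $k\ge1$. The receiver learns $Y$ only when the silence ends. After that, free packets arrive as a Poisson process of rate $2\log2$, for which the interruption probability from buffer $x$ is $2^{-x}$. Assumptions \ref{A1} and \ref{A2} hold. For $n=\infty$, at the first offer,
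\[
\Delta(x)=\lambda\,\E\big[2^{-(x-3Y)^+}-2^{-(x+1-3Y)^+}\big].
\]
Hence $\Delta(3k)\ge\lambda2^{-k-1}$, while $\Delta(3k-1)\le\lambda2^{-k}\sum_{i\ge1}4^{-i}=\frac23\lambda2^{-k-1}$. With $\lambda=5\cdot2^{k-1}$, the optimal policy buys near level $3k$ and declines near level $3k-1$. Thresholds thus fail for arbitrarily large penalties. If an independent Poisson server of any positive rate is added, Theorem \ref{pen} restores them for all large penalties.
\end{example}

\section{Conclusions and Future Work}

Channel memory can make it optimal to abandon a nearly empty buffer. Under Assumptions \ref{A1}--\ref{A3}, this effect disappears once the costly servers must improve reliability by a large enough constant factor. Deterministic threshold policies are then exactly optimal for every file size. For an infinite file under Assumption \ref{A4}, two exponents determine the whole trade-off among delay, reliability and cost up to a bounded number of packets, and one fixed threshold attains it.

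The constant $K$ produced by our proof is very large, and a realistic estimate remains open. Assumption \ref{A2} excludes heavy-tailed outages and free servers that are slower than playback. It would also be of interest to treat several users who compete for the costly servers, so that each user's decisions change the channel seen by the others.

\end{document}
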